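\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\Nco}{\mathcal N_{\mathrm{co}}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\cobar}[1]{\overline{\mathrm{co}(#1)}}
\newcommand{\R}{\mathbb R}
\newcommand{\cz}{\mathbf c_0}

\begin{document}
\title{A short proof of the relation between convex n-widths and covering
numbers, with a correction at the endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many fixed features are needed to approximate a class of functions by
convex combinations? Baxter and Bartlett gave an answer, up to a gap of one, in
terms of the covering number of the ``convex core'' of the class. We obtain
both directions of their result from a single observation: taking the convex
hull commutes with adding a ball. The proof takes a few lines and removes the
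gap. It also exposes an endpoint problem. The original argument takes covering
numbers to be continuous from the right, and where this fails the printed lower
bound can be false, even for finite classes. We prove the statement in every
case in which it is true, and show that this includes all classes in dual
spaces and in $L_p$ spaces. The applications to neural networks are unaffected.
\end{abstract}

\section{Introduction}
When many related functions have to be approximated, it is economical to build
them all from one short list of features. The convex $n$-width $c_n(K)$ measures
how well this can be done for a class $K$ with $n$ features, if the absolute
values of the weights may sum to at most one. Baxter and Bartlett \cite{BB}
compared it with $\Nco(\ep,K)$, the least $\ep$-covering number of a set whose
closed absolutely convex hull contains $K$. Their main theorem asserts that, for
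every subset $K$ of a Banach space and every $\ep>0$,
\begin{itemize}
\item[(A)] $n<\Nco(\ep,K)-1$ implies $c_n(K)>\ep$;
\item[(B)] $n\ge\Nco(\ep,K)$ implies $c_n(K)\le\ep$.
\end{itemize}
Their proof, the only earlier one we know, has two separate halves. For (A) they
adjoin a zero feature, shift every feature by a signed copy of the residual,
check a cancellation, and appeal to right continuity of covering numbers. For
(B) they approximate from a core, round to a cover, regroup the weights and pass
to a limit.

Here both halves are replaced by one identity between sets. It is a case of the
textbook rule that the convex hull of a sum is the sum of the convex hulls
\cite[\S1.1]{Schneider}. The shift by the residual in \cite{BB} is a form of one
of its inclusions. The other inclusion is a familiar estimate in work on the
entropy of convex hulls (see {\em e.g.}\ \cite{CKP}). Using the identity as a
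whole removes the calculations and the extra feature, and gives an equivalence.

One qualification is unavoidable: {\em (A) is false in some Banach spaces},
because covering numbers need not be continuous from the right. We prove (B) as
printed. We prove (A) in every Banach space with $\Nco$ replaced by its right
limit, which is what the argument of \cite{BB} establishes, and for $n\ge1$ we
do so without the ``$-1$''. As our result is an equivalence, it contains every
true instance of (A).

Section \ref{defsec} fixes the notation. Section \ref{thmsec} opens with the
theorem and its complete proof. Its two subsections, on which that proof does
not depend, give the counterexamples to (A) and show that there are none in the
usual spaces. Section \ref{appsec} returns to neural networks.

\section{Preliminary definitions}
\label{defsec}
Throughout, $X$ is a real Banach space with closed unit ball $B$. Sums of sets
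are taken elementwise, and $\|f-S\|:=\inf_{s\in S}\|f-s\|$. As in \cite{BB},
hulls allow signed weights: $\co(S)$ consists of the finite sums
$\sum\lambda_is_i$ with $s_i\in S$ and $\sum|\lambda_i|\le1$, and $\cobar S$ is
its closure.

For nonempty $S$, the set $\co(S)$ is the ordinary convex hull of
$\pm S:=S\cup(-S)$, since unused weight can be split equally between a point and
its negative. If $\Phi=\{\phi_1,\dots,\phi_n\}$, with repetitions allowed, then
$\co(\Phi)$ is a linear image of the unit ball of $\ell_1^n$, and so is compact.

\begin{defn}
The {\em error} of $\Phi$ on $K\subseteq X$ and the {\em convex $n$-width} of
$K$ are
$$
E(K,\Phi):=\sup_{f\in K}\|f-\co(\Phi)\|,\qquad
c_n(K):=\inf_{\Phi=\{\phi_1,\dots,\phi_n\}\subseteq X}E(K,\Phi).
$$
\end{defn}

\begin{defn}
The {\em covering number} $\N(\ep,S)$ is the least size of a finite
$\Phi\subseteq X$ with $S\subseteq\Phi+\ep B$, or $\infty$ if there is none. Put
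$$
\Nco(\ep,K):=\min_{S:\,K\subseteq\cobar S}\N(\ep,S),\qquad
\Nco(\ep^+,K):=\sup_{\alpha>\ep}\Nco(\alpha,K).
$$
A set $S$ attaining the minimum is a {\em convex $\ep$-core} of $K$.
\end{defn}
Covering numbers do not increase with the radius. Hence $\Nco(\ep^+,K)$ is the
right limit of $\Nco(\cdot,K)$ at $\ep$, and is at most $\Nco(\ep,K)$.

\section{Results}
\label{thmsec}
\begin{thm}
\label{main}
Let $K\subseteq X$, $\ep>0$ and $n\ge1$. Then
\begin{equation}
\label{equiv}
\Nco(\ep,K)\le n\iff E(K,\Phi)\le\ep\ \text{ for some }
\Phi=\{\phi_1,\dots,\phi_n\}.
\end{equation}
Consequently,
\begin{enumerate}
\item if $n<\Nco(\ep^+,K)$ then $c_n(K)>\ep$;
\item if $n\ge\Nco(\ep^+,K)$, and in particular if $n\ge\Nco(\ep,K)$, then
$c_n(K)\le\ep$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Phi=\{\phi_1,\dots,\phi_n\}$. Since $B$ is convex,
$\sum t_i(a_i+\ep B)=\sum t_ia_i+\ep B$ whenever the $t_i\ge0$ sum to one. Take
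the union over all such combinations with $a_i\in\pm\Phi$. As $B=-B$ and
$\co(\Phi)$ is compact, this gives
$$
\co(\Phi+\ep B)=\co(\Phi)+\ep B=\{f:\|f-\co(\Phi)\|\le\ep\}.
$$
The last set is closed, so $E(K,\Phi)\le\ep$ says exactly that
$K\subseteq\cobar{\Phi+\ep B}$. This proves \eqref{equiv}, because the sets $S$
with $\N(\ep,S)\le n$ are just the subsets of the sets $\Phi+\ep B$.

Finally, $c_n(K)\le\ep$ means that for each $\alpha>\ep$ some $\Phi$ has error
at most $\alpha$. By \eqref{equiv}, this means $\Nco(\ep^+,K)\le n$.
\end{proof}

Part 2 contains (B). With the right continuity used in \cite{BB}, part 1 is (A)
improved by one. For $n=0$, where $c_0(K)=\sup_{f\in K}\|f\|$, both (A) and (B)
are immediate: $K\subseteq\ep B$ gives $\Nco(\ep,K)\le1$, and $\Nco(\ep,K)=0$
forces $K\subseteq\{0\}$.

Without any continuity assumption, \eqref{equiv} shows that
$1\le n<\Nco(\ep,K)$ implies $c_n(K)\ge\ep$. So (A) can fail only at the
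endpoint $\ep=c_n(K)$, and only if the infimum defining $c_n(K)$ is not
attained. By parts 1 and 2, for given $K$ and $\ep$,
$$
\text{(A) holds for every $n$}\iff\Nco(\ep,K)\le\Nco(\ep^+,K)+1.
$$

\subsection{The right limit is necessary in general}
Each of the following examples contradicts (A) with $n=1$. The second shows that
it would not help to assume $K$ finite, or to replace the ``$1$'' in (A) by a
larger constant.

\begin{thm}
\label{counter}
\leavevmode
\begin{enumerate}
\item Some Banach space contains a set $K$ with $c_1(K)\le2$ and
$\Nco(2,K)=\infty$.
\item For each $N\ge3$, some Banach space contains a finite set $K$ with
$c_1(K)\le3$ and $N\le\Nco(3,K)\le3^N$.
\end{enumerate}
\end{thm}

Part 2 starts from three points that have no smallest enclosing ball. The
possible absence of such a ball goes back to Garkavi \cite{Garkavi}, and
Vesel\'y \cite{Vesely} determined the hyperplanes of the space $\cz$ of null
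sequences in which it occurs. We also use Lov\'asz's colourful Helly theorem
\cite{Barany}: {\em given $d+1$ finite nonempty families of convex sets in
$\R^d$, if every selection of one set from each family has a common point, then
all the sets of some one family have a common point.}

\begin{proof}
{\em Part 1:} Let $X$ be $\cz$, with unit vectors $e_1,e_2,\dots$, under the
equivalent norm
$$
\|x\|:=\sup_k|x_k|+\sum_{k\ge1}2^{-k}|x_k|.
$$
Put $g_j:=e_1+\dots+e_j$, $f_j:=g_j+e_j$ and $K:=\{f_1,f_2,\dots\}$. If $j\le m$,
the entries of $f_j-g_m$ lie in $\{0,\pm1\}$, so its norm is at most $2$. If
$j>m$, they lie in $\{0,1,2\}$ and the first $m$ vanish, so its norm is at most
$2+2^{1-m}$. Letting $m\to\infty$ gives $c_1(K)\le2$.

Now let $\Phi$ be finite and nonempty, and put $\eta_k:=\max_{x\in\Phi}|x_k|$.
Then $\eta_k\to0$, and $|v_k|\le\eta_k$ for all $v\in\co(\Phi)$. Fix $m$ with
$\eta_m\le1/2$. For $j>m$, use coordinate $j$ in the supremum and coordinate $m$
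in the sum to get
$$
\|f_j-\co(\Phi)\|\ge2-\eta_j+2^{-m-1}.
$$
This exceeds $2$ for large $j$, so $\Nco(2,K)=\infty$ by \eqref{equiv}.

\medskip\noindent{\em Part 2:} Give the supremum norm to the closed hyperplane
$$
Z:=\Big\{(a,x)\in\R^3\times\cz:\ a_1+a_2+a_3=\sum_{k\ge1}2^{-k}x_k\Big\}.
$$
Let $T\subset Z$ consist of the three points $(a,0)$ with $a$ a permutation of
$(4,-2,-2)$. The point $z_m:=\big((1-2^{-m})(1,1,1),\,3g_m\big)$ lies in $Z$, at
distance $3+2^{-m}$ from each of them. However, no $(a,x)\in Z$ is within
distance $3$ of all three. Such a point would have $a_i\ge1$ for all $i$ and
$x_k\le3$ for all $k$, and since $x_k\to0$ we would get
$3\le a_1+a_2+a_3=\sum2^{-k}x_k<3$.

Take $X:=Z^N$ with the maximum norm, and $K:=T^N$. The features
$(z_m,\dots,z_m)$ show that $c_1(K)\le3$, and $\Nco(3,K)\le|K|=3^N$. Suppose
that $\Nco(3,K)\le N-1$. By \eqref{equiv}, some subspace $V\subset X$ of
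dimension $N-1$ contains a point within distance $3$ of any given member of $K$.
This is the hypothesis of the colourful Helly theorem for the families
$$
\mathcal F_i:=\big\{\{v\in V:\|v_i-p\|\le3\}:p\in T\big\},\qquad i=1,\dots,N.
$$
So for some $i$ and some $v\in V$, the component $v_i\in Z$ is within distance
$3$ of all of $T$. We have seen that this is impossible.
\end{proof}

\subsection{There is no gap in the usual spaces}
The next result applies to every dual space, and hence to every reflexive space.
It also applies to $L_1$, which is the range of a norm-one projection on its
bidual \cite[Chapter IV]{HWW}. In particular it covers $L_p(P)$ for every
distribution $P$ and $1\le p\le\infty$. The proof adapts the classical
compactness argument for the existence of optimal subspaces, for which see
Garkavi \cite{Garkavi}.

\begin{thm}
\label{dual}
Suppose $X$ is the range of a norm-one projection $Q$ on a dual Banach space
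$Y$. Then $\Nco(\ep^+,K)=\Nco(\ep,K)$ for all $K\subseteq X$ and $\ep>0$. Hence
{\rm(A)} and {\rm(B)} hold as printed, and for $n\ge1$,
$$
c_n(K)\le\ep\iff n\ge\Nco(\ep,K).
$$
\end{thm}
\begin{proof}
Put $n:=\Nco(\ep^+,K)$. We must show that $\Nco(\ep,K)\le n$. This is trivial if
$n$ is $0$ or $\infty$. Otherwise $K$ is bounded, and we set
$M:=\sup_{f\in K}\|f\|+\ep+1$.

For each $k\ge1$, \eqref{equiv} gives $n$ features with error at most $\ep+1/k$.
By Auerbach's lemma \cite[\S1.c]{LT}, their span, like any finite-dimensional
normed space, has a basis of unit vectors whose coordinate functionals have norm
one. Pad this basis with zeros to a list $u_{k1},\dots,u_{kn}$. Each $f\in K$ is
within $\ep+1/k$ of a vector in the span, and that vector has norm at most $M$.
Thus
$$
\Big\|f-\sum_{i=1}^n\lambda_{ki}(f)u_{ki}\Big\|\le\ep+\frac1k
\qquad\text{with }|\lambda_{ki}(f)|\le M.
$$
Let $k\to\infty$ along one fixed free ultrafilter. Each $\lambda_{ki}(f)$ tends
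to some $\lambda_i(f)\in[-M,M]$. Closed balls of $Y$ are weak$^*$ compact, so
each $u_{ki}$ tends weak$^*$ to some $u_i\in Y$, and
$\|f-\sum_i\lambda_i(f)u_i\|\le\ep$. Applying $Q$ shows that the $n$ features
$nMQu_i\in X$ have error at most $\ep$. Now use \eqref{equiv}.
\end{proof}

In \cite{BB}, a Sobolev class $K\subset L_2$ with $c_{2n-1}(K)=c_{2n}(K)$ for
all $n\ge1$ is offered as evidence that the gap of one is needed. By theorem
\ref{dual}, these equalities show only that $\Nco(\cdot,K)$ skips the even
integers.

\section{Neural network applications}
\label{appsec}
Let $S$ be the class of functions available at one hidden node. Networks with
one hidden layer, whose output weights have absolute sum at most one, compute
the class $K=\co(S)$. Since $\Nco(\ep,K)\le\N(\ep,S)$, theorem \ref{main} gives
$$
c_n(K)\le\ep\qquad\text{whenever }n\ge\N(\ep,S),
$$
in every Banach space. This is the only consequence of the main theorem that
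\cite{BB} uses to derive rates for VC classes, linear threshold classes and
smoothly parameterized classes. Those derivations are therefore unaffected by
the correction to (A).

\end{document}
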